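# Clone-Proof Geometry on the Utility Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how to measure the distance between two expected-utility maximizers so that duplicating candidates has no effect. We prove that, with at least five candidates, there is up to scale exactly one continuous distance between non-indifferent preferences that is clone-proof and additive along the segments defined by unanimity. Uniqueness fails with three or four candidates. This distance is given by an explicit integral. It is not Riemannian, and on three candidates it reduces to the Rogers dilogarithm. The same integral defines an angle in every finite-dimensional normed space. Up to scale, it is the only continuous, additive angle on this class of spaces that is a distance between directions and is preserved by linear isometric embeddings.

## 1 Introduction

**Motivation.** Clustering an electorate, measuring its polarization or locating its center all require a distance between preferences. For rankings, the classical choice is the distance of Kemeny and Snell [11], which counts disagreements on pairs of candidates. For expected utilities, Ha and Haddawy [9] proposed the probability of disagreement on a random pair of lotteries.

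Durand, Kloeckner, Mathieu and Noirie [8] took an axiomatic route. They require that geodesics preserve the comparisons on which their endpoints agree, and that permutations of the candidates be isometries. With at least four candidates, they show that the only Riemannian solution, up to scale, is the round metric. The distance between two agents is then the arccosine of the correlation of their utilities.

A correlation, however, depends on how many times each option is listed. If a party runs ten interchangeable candidates instead of one, no agent has changed her mind, but the distances between agents have changed. For voting rules, the requirement that this kind of duplication be harmless is Tideman's *independence of clones* [14]. Can it be imposed on the geometry of the utility space?

There is a precedent on the dual side: by Chentsov's theorem [6], invariance under the splitting of outcomes singles out the Fisher metric on lotteries. On the utility space, even existence is unclear. One can normalize utilities between 0 and 1 and compare them in the supremum norm. This ignores clones, but it is not additive along unanimity segments. A probability of disagreement is additive, but we will see that no distance of that kind is clone-proof beyond four candidates.

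We show that a solution exists and is unique. Writing $\|u\|=\max_j u_j-\min_j u_j$, it is

$$\delta(u,v)=\frac{\pi}{2}-\frac1\pi\int_0^\infty \log\frac{\|u+tv\|}{\|u-tv\|}\,\frac{dt}{t}.$$

We rely on two published results: the solution of Hilbert's fourth problem in the plane [1, 2, 13], and the theorem of Kalton, Koldobsky, Yaskin and Yaskina that three-dimensional normed spaces embed in $L_0$ [10]. To our knowledge, neither this distance nor its characterization has appeared before.

**Contributions and plan.** Section 2 sets up the two axioms. Section 3 represents an additive distance, on each three-dimensional subspace, by a random comparison of lotteries. In Section 4, we show that the formula above defines a distance for any norm.

Section 5 contains the main result: with at least five candidates, the multiples of $\delta$ are the only continuous, additive and clone-proof distances. Compared with [8], we replace permutations by cloning, and we assume neither smoothness nor a Riemannian structure. We also show that five is the exact threshold. In Section 6, we treat probabilities of disagreement and approximate clones, and we characterize the resulting angle on normed spaces.

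## 2 Utility Space and Clones

In this section, we recall the model of [8] and state our requirements.

There are $m\ge3$ candidates. An agent ranks lotteries by the expected value of a vector $u\in\mathbb R^m$, which is defined up to an additive constant and a positive factor. Let $V_m=\mathbb R^m/\mathbb R\mathbf 1$. We leave out total indifference, so the *utility space* $\mathcal U_m^*$ is the sphere of rays of $V_m$. We use the same letter for a vector, its class and its ray. The *range* $\|u\|=\max_j u_j-\min_j u_j$ is a norm on $V_m$.

If $u$ and $v$ are independent in $V_m$, the preferences that respect all their common comparisons of lotteries are their nonnegative combinations [8, Section 4]. These form the *unanimity segment* from $u$ to $v$. We want lengths to add up along such segments.

More generally, let $E$ be a real vector space of finite dimension at least 2. We call *angular distance* on $E$ a continuous distance $d$ on the sphere of rays of $E$ such that, for all independent $u,v\in E$,

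$$d(u,v)=d(u,u+v)+d(u+v,v).\tag{1}$$

Since $u$ and $v$ can be rescaled separately, this covers every point of the segment.

To a pair of nonconstant vectors $u,v\in\mathbb R^m$, we associate a finite subset of the plane and a polygon:

$$X(u,v)=\{(u_j,v_j):1\le j\le m\},\qquad K(u,v)=\operatorname{conv}X(u,v).$$

Two pairs have the same set $X$ exactly when they come from a common election by duplicating and renaming candidates. We say that $d$ is *clone-proof* if $d(u,v)$ depends only on $X(u,v)$. This includes invariance under permutations. The polygon $K(u,v)$ is the set of pairs of expected utilities that lotteries can achieve.

**Example 1.** Let $u=(1,1,0,0)$ and $v=(1,0,1,0)$. With $k$ copies of candidates 1 and 4, the round distance is $\arccos\frac{k-1}{k+1}$. With $k$ copies of candidates 2 and 3 instead, it is $\pi-\arccos\frac{k-1}{k+1}$. The number of candidates and the set $X$ are the same in both cases. Yet, for large $k$, the agents look almost identical in one election and almost opposite in the other.

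## 3 Duality with Random Questions

A nonzero linear form $\xi$ on $V_m$ is a positive multiple of the difference of two lotteries. It can be read as a question, whose answer is the sign of $\xi(u)$. In this section, we describe angular distances in these terms.

We begin with a standard observation (compare [3, Lemma 2.1.1]).

**Lemma 2.** *For an angular distance, $d(u,v)+d(v,-u)$ does not depend on the nonzero vectors $u,v$.*

*Proof.* For independent $u,v$, apply (1) to $u$ and $-u+\varepsilon v$, and let $\varepsilon\to0$. This gives $d(u,v)+d(v,-u)=d(u,-u)$, which is trivial for dependent vectors. The perimeter of the quadrilateral $u,v,-u,-v$ is therefore equal to both $2d(u,-u)$ and $2d(v,-v)$. ∎

We say that $d$ is *normalized* if this constant is $\pi$. Then $d(u,-v)=\pi-d(u,v)$.

We use the following theorem of Pogorelov, Ambartzumian and Alexander [13, 2, 1]. *If a continuous distance on an affine plane is additive along segments, then there is a positive Borel measure $\sigma$ on the set of lines such that the distance between $p$ and $q$ is the measure of the set of lines meeting $[p,q]$.* In particular, the lines through a given point form a null set. Here is the spherical version that we need.

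**Proposition 3.** *Let $d$ be a normalized angular distance on a three-dimensional space $E$. There is a random linear form $\xi$ on $E$ such that, for all nonzero $u,v$, we have $\xi(u)\ne0$ almost surely and*

$$d(u,v)=\pi\,\mathbb P[\xi(u)\xi(v)<0].\tag{2}$$

*Proof.* Fix a nonzero linear form $\ell$ and apply the planar theorem to $\{\ell=1\}$. Every triangle has perimeter at most $2\pi$, since

$$d(p,q)\le d(p,-r)+d(-r,q)=2\pi-d(p,r)-d(q,r).$$

The lines meeting a triangle have measure half its perimeter, so $\sigma$ has total mass at most $\pi$.

Let $\ell(p)=1$ and let $x\in\ker\ell$ be nonzero. The lines meeting $p+\mathbb Rx$ have measure $\lim_{t\to\infty}d(p-tx,p+tx)=\pi$. Hence $\sigma/\pi$ is a probability measure, and the lines with direction $x$ form a null set.

Draw a line according to $\sigma/\pi$, and let $\xi$ be a nonzero form vanishing on it. Then $\xi(u)\neq0$ almost surely for each $u\ne0$, and (2) holds when $\ell(u),\ell(v)>0$. It extends to $\ell(u)\ell(v)\ne0$ by Lemma 2, and to all pairs by continuity. ∎

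Multiplying $\xi$ by a nonzero random scalar does not affect (2). We will use this freedom to impose $\xi(z)=1$ for a chosen vector $z$.

## 4 The Logarithmic Angle

In this section, we construct the distance. For nonzero vectors of a normed space, we define the *logarithmic angle*

$$\angle(u,v)=\frac{\pi}{2}-\frac1\pi\int_0^\infty \log\frac{\|u+tv\|}{\|u-tv\|}\,\frac{dt}{t}.$$

The next lemma links this integral to (2). Its second part will be used for uniqueness.

**Lemma 4.** *Let $a,b$ be almost surely nonzero real random variables.*

1. *The variable $\log\left|\frac{a+tb}{a-tb}\right|$ is integrable for almost every $t>0$, and*
$$\pi\,\mathbb P[ab<0]=\frac\pi2-\frac1\pi\int_0^\infty\mathbb E\log\left|\frac{a+tb}{a-tb}\right|\frac{dt}t.$$
2. *Assume that $a/\alpha$ and $b/\beta$ have the same law, where $\alpha,\beta>0$, and that $\log|a/b|$ is integrable. Then $\mathbb E\log|a/b|=\log(\alpha/\beta)$.*

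*Proof.* 1. The classical value $\int_0^1\log\frac{1+t}{1-t}\frac{dt}t=\pi^2/4$ and the substitution $t\mapsto1/t$ give $\int_0^\infty\log\left|\frac{1+t}{1-t}\right|\frac{dt}t=\pi^2/2$. For fixed $a,b$, the function $\log\left|\frac{a+tb}{a-tb}\right|$ has the sign of $ab$, and its integral against $dt/t$ is $\operatorname{sgn}(ab)\,\pi^2/2$. Apply Fubini's theorem.

2. Truncate $\log|a/\alpha|$ and $\log|b/\beta|$ at $\pm N$. The difference of the truncations has mean zero, and it is dominated by the absolute value of the untruncated difference. Let $N\to\infty$. ∎

The theorem of Kalton, Koldobsky, Yaskin and Yaskina [10, Corollary 4.3] reads as follows. *On every three-dimensional normed space, there are a random linear form $\xi$ and a constant $C$ such that, for every $x\neq0$,*

$$\log\|x\|=\mathbb E\log|\xi(x)|+C.\tag{3}$$

They show that this fails in higher dimensions. But the triangle inequality involves only three vectors.

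**Proposition 5.** *On every normed space of finite dimension at least 2, $\angle$ is a normalized angular distance.*

*Proof.* Rescaling $t$ shows that $\angle$ depends only on the rays. For unit vectors, we have $|1-t|\le\|u\pm tv\|\le1+t$, so the logarithm is bounded in absolute value by $\log\frac{1+t}{|1-t|}$. Hence $\angle$ is well defined, continuous and nonnegative, with $\angle(u,u)=0$ and $\angle(u,-u)=\pi$. If $\angle(u,v)=0$, then $\|u-tv\|=|1-t|$ for almost all $t>0$, so $u=v$.

Any three vectors span a subspace that embeds isometrically in a three-dimensional normed space. Take $\xi$ as in (3) on that space. Since $\log\|x\|$ is finite, $\xi(x)\ne0$ almost surely. Lemma 4.1 gives

$$\angle(u,v)=\pi\,\mathbb P[\xi(u)\xi(v)<0].$$

Symmetry and the triangle inequality follow. So does (1), because the sign of $\xi(u+v)$ cannot differ from those of both $\xi(u)$ and $\xi(v)$. ∎

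For a Euclidean norm, a uniform unit vector $\xi$ satisfies (3), so $\angle$ is the usual angle. The round metric of [8] is thus the logarithmic angle of the standard deviation. We denote by $\delta$ the logarithmic angle of the range.

Since $\|u+tv\|$ is the length of the image of $K(u,v)$ under $(x,y)\mapsto x+ty$, the value $\delta(u,v)$ depends only on $K(u,v)$. In particular, $\delta$ is clone-proof. In Example 1, it equals $\pi/2$ for every $k$.

**Example 6.** Let $u_s=(0,s,1)$ for $0\le s\le1$, and let $e=(0,1,0)$. We have $\delta(u_s,e)=\pi/2-I(s)/\pi$, where

$$I(s)=\int_0^\infty\log\frac{\max(1,s+t)}{\max(1,1-s+t)}\,\frac{dt}t .$$

For $0<s<1$,

$$I'(s)=\int_{1-s}^\infty\frac{dt}{t(t+s)}+\int_s^\infty\frac{dt}{t(t+1-s)}=-\frac{\log(1-s)}s-\frac{\log s}{1-s}.$$

Since $u_s$ lies on the segment from $u_0$ to $e$, we obtain

$$\delta(u_0,u_s)=\frac2\pi\,\mathrm R(s),\qquad \mathrm R(s)=-\frac12\int_0^s\left(\frac{\log(1-x)}x+\frac{\log x}{1-x}\right)dx.$$

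The function $\mathrm R$ is the Rogers dilogarithm. As $\mathrm R(1)=\pi^2/6$, the six rankings of three candidates occupy arcs of length $\pi/3$.

When $s\to0$, we have $\delta(u_0,u_s)\sim\frac1\pi s\log\frac1s$. Hence $\delta$ is not locally Lipschitz on $\mathcal U_3^*$ nor, by cloning, on any $\mathcal U_m^*$. It is therefore not the distance of a continuous Riemannian or Finsler metric.

## 5 Clone-Proof Representation of the Utility Space

We now prove that the two axioms leave no other choice.

**Theorem 7 (clone-proof representation of the utility space).** *Let $m\ge5$, and let $d$ be a continuous distance on $\mathcal U_m^*$. Conditions 1 and 2 are equivalent.*

1. *(a) The distance $d$ is additive along unanimity segments, in the sense of (1); and*

   *(b) $d(u,v)$ depends only on the set $X(u,v)$.*
2. *There is $\lambda>0$ such that $d=\lambda\delta$.*

*Proof.* Section 4 proves $2\Rightarrow1$. Assume condition 1, and normalize $d$. By repeating coordinates, we define $d$ on $V_k$ for all $3\le k\le m$. These are normalized angular distances, and two pairs with the same set $X$ are at the same distance, whatever their numbers of candidates.

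The idea is to add one candidate to a pair of agents and to move it in the plane. We first show that nothing happens while it stays in the polygon $K$. We then identify $d$ on three candidates, and finally on all $m$.

Let $3\le n<m$. Let $p_1,\dots,p_n$ be points of $\mathbb R^2$, not necessarily distinct and not all collinear, with convex hull $K$. For an affine function $f$ on $\mathbb R^2$ and a real $s$, write

$$[f]=(f(p_1),\dots,f(p_n)),\qquad[f,s]=(f(p_1),\dots,f(p_n),s).$$

The vectors $[f,s]$ form a three-dimensional subspace of $V_{n+1}$. Apply Proposition 3 to it, with $\xi([0,1])=1$. The map $f\mapsto-\xi([f,0])$ is linear and sends the constant function 1 to 1. It is therefore the evaluation at a random point $Y\in\mathbb R^2$, which we call the *pivot* of the configuration. We have $\xi([f,s])=s-f(Y)$. Thus $Y$ almost surely avoids each given line, and for nonconstant $[f,s]$ and $[g,t]$,

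$$d([f,s],[g,t])=\pi\,\mathbb P\big[(s-f(Y))(t-g(Y))<0\big].\tag{4}$$

**Lemma 8.** *Almost surely, $Y\notin K$.*

*Proof.* It is enough to consider a nondegenerate triangle with vertices among the $p_j$, say $p_1p_2p_3$. Let $f_1,f_2,f_3$ be its barycentric coordinates. In the pair $([f_1,0],[f_2,0])$, the last candidate is a clone of candidate 3. By (4), and likewise for the other two pairs,

$$d([f_i],[f_j])=\pi\,\mathbb P[f_i(Y)f_j(Y)<0]\qquad(1\le i<j\le3).$$

In $V_n$, we have $[f_1]+[f_2]=-[f_3]$. By (1) and Lemma 2, the three distances add up to $2\pi$. So the expected number of negative products $f_i(Y)f_j(Y)$ is 2. This number never exceeds 2, and it is 0 when $Y$ is in the triangle. ∎

The next lemma is the only step that needs five candidates.

**Lemma 9.** *Let $n=m-1$, and let $u,v\in\mathbb R^n$ be independent in $V_n$. For every $(s,t)\in K(u,v)$,*

$$d((u,s),(v,t))=d(u,v).$$

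*Proof.* We show that the left-hand side is locally constant in $s$ near each interior point of $K(u,v)$. After adding constants to $u$ and $v$, we may assume that this point is the origin.

There is then a lottery $L$ with full support such that $u,v\in L^\perp$. The space $L^\perp$ injects into $V_n$ and has dimension $n-1\ge3$. Choose $w\in L^\perp$ with $u,v,w$ independent, and put

$$w_\theta=v\cos\theta+w\sin\theta,\qquad0\le\theta\le\pi .$$

Each polygon $K(u,w_\theta)$ is nondegenerate, and the origin is a strictly positive convex combination of the points $(u_j,w_{\theta,j})$. So the origin is interior to it. By compactness, there is $r>0$ such that $[-r,r]^2\subset K(u,w_\theta)$ for all $\theta$.

Fix $-r<s<s'<r$, and define

$$y=(u,s),\qquad y'=(u,s'),\qquad z_\theta=2(w_\theta,0),$$

$$\Delta(z)=d(y',z)-d(y,z),\qquad h(\theta)=\Delta(z_\theta).$$

We must prove that $h(0)=0$. Since $z_\pi=-z_0$, Lemma 2 gives $h(\pi)=-h(0)$. It is therefore enough to prove that $h(0)=h(\pi)$.

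Fix $\theta$. Let $Y=(\alpha,\beta)$ be the pivot of the points $(u_j,w_{\theta,j})$, and let $\xi$ be the associated form. We have

$$\xi(y)=s-\alpha,\qquad\xi(y')=s'-\alpha,\qquad\xi(z_\theta)=-2\beta .$$

For nonzero $z$ in the span of $y,y',z_\theta$, formula (2) gives

$$\Delta(z)=-\pi\,\mathbb E\big[\operatorname{sgn}\xi(z)\;\mathbf 1_{\{s<\alpha<s'\}}\big].$$

On the event $s<\alpha<s'$, Lemma 8 implies $|\beta|>r$ almost surely, so $|\xi(y)|<2r<|\xi(z_\theta)|$. Consequently,

$$\Delta(y+z_\theta)=h(\theta),\qquad\Delta(y-z_\theta)=-h(\theta).$$

Now take two parameters $\theta,\theta'$, and set $x=y-z_\theta$ and $z=y+z_{\theta'}$. The triangle inequality $d(x,z)\le d(x,y')+d(y',z)$ becomes

$$h(\theta)-h(\theta')\le d(x,y)+d(y,z)-d(x,z).$$

All these vectors $x,y,z$ lie in the three-dimensional subspace of $V_m$ spanned by $y,z_0,z_{\pi/2}$. Let $\eta$ be the form given by Proposition 3 on this subspace, with $\eta(y)=1$. The right-hand side above equals $2\pi\,\mathbb P[\eta(x)<0,\ \eta(z)<0]$. Writing $\gamma(\theta)=\eta(z_\theta)$, we get

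$$h(\theta)-h(\theta')\le2\pi\,\mathbb P[\gamma(\theta)>1,\ \gamma(\theta')<-1].\tag{5}$$

The function $\gamma$ is a random linear combination of $\cos$ and $\sin$, with some finite amplitude $A$. Apply (5) to $\theta=j\pi/N$ and $\theta'=(j+1)\pi/N$, for $0\le j<N$. The $N$ events are disjoint, because a nonzero such combination vanishes at most once in $(0,\pi)$. Each of them implies $A\pi/N>2$. Summing, we find

$$h(0)-h(\pi)\le2\pi\,\mathbb P[A>2N/\pi],$$

which tends to 0 as $N\to\infty$. Exchanging $\theta$ and $\theta'$ gives the opposite inequality, so $h(0)=h(\pi)$.

By symmetry of $d$, the same argument applies to $t$. The function $(s,t)\mapsto d((u,s),(v,t))$ is thus constant on the interior of $K(u,v)$, hence on $K(u,v)$ by continuity. At $(u_1,v_1)$, it equals $d(u,v)$ by (b). ∎

When $K(u,v)$ is nondegenerate, Lemma 9 lets us delete the non-extreme points of $X(u,v)$ one at a time, padding the remaining points with clones when necessary. When $K(u,v)$ is a segment, $d(u,v)$ is 0 or $\pi$ according to the sign of its slope. Hence, for pairs on at most $m$ candidates:

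(b′) *$d(u,v)$ depends only on the polygon $K(u,v)$.*

From now on, we use only (a), (b′) and $m\ge4$.

Consider again any configuration $p_1,\dots,p_n$ with pivot $Y$. Let $f$ be affine with $\min_Kf=0$ and $\max_Kf=1$. The polygon of the pair $([f,s],[0,1])$ is the triangle with vertices $(0,0)$, $(1,0)$, $(s,1)$. By (4) and (b′), after rescaling, every nonconstant affine $f$ and every real $s$ satisfy

$$\pi\,\mathbb P\left[\frac{f(Y)-\min_Kf}{\|[f]\|}>s\right]=d\big((0,1,s),(0,0,1)\big).\tag{6}$$

The right-hand side depends neither on $f$ nor on the configuration.

**Lemma 10.** *On $V_3$, we have $d=\delta$.*

*Proof.* Take $n=3$. Each $x\in\mathbb R^3$ is $[f]$ for a unique affine $f$. For $i=1,2,3$, the formula $\xi_i(x)=f(Y)-f(p_i)$ defines a random linear form on $V_3$. Placing the fourth candidate at $p_i$ in (4), we get

$$d(x,y)=\pi\,\mathbb P[\xi_i(x)\xi_i(y)<0].$$

For independent $x,y$, it follows that $\mathbb P[\xi_i(x)/\xi_i(y)<t]=d(x-ty,y)/\pi$. So the law of the ratio $\xi_i(x)/\xi_i(y)$ does not depend on $i$. This is also true, trivially, for dependent nonzero $x,y$.

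Let $|\xi_1|$ be the norm of $\xi_1$ for some Euclidean structure. Let $G$ be the set of nonzero $x$ such that $\log(|\xi_1(x)|/|\xi_1|)$ is integrable, and denote its mean by $\varphi(x)$. Since $\log|\cos|$ is integrable on the circle, Fubini's theorem shows that $G$ is a symmetric cone containing almost every direction. For $x,y\in G$ and every $i$,

$$\mathbb E\log\left|\frac{\xi_i(x)}{\xi_i(y)}\right|=\varphi(x)-\varphi(y).$$

Suppose that $i$ is a worst candidate for both $x$ and $y$. By (6), $\xi_i(x)/\|x\|$ and $\xi_i(y)/\|y\|$ have the same law. Lemma 4.2 then gives $\varphi(x)-\varphi(y)=\log\|x\|-\log\|y\|$. Thus the even function $\psi=\varphi-\log\|\cdot\|$ takes a constant value $c_i$ on the elements of $G$ for which $i$ is worst.

For $i\ne j$, some $x\in G$ has $i$ as worst candidate and $j$ as best. Then $c_i=\psi(x)=\psi(-x)=c_j$, so $\psi$ is constant on $G$.

Finally, let $x,y$ be independent. For almost every $t>0$, both $x+ty$ and $x-ty$ are in $G$, so

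$$\mathbb E\log\left|\frac{\xi_1(x+ty)}{\xi_1(x-ty)}\right|=\log\frac{\|x+ty\|}{\|x-ty\|}.$$

Lemma 4.1 gives $d(x,y)=\delta(x,y)$. ∎

The distance $\delta$ also satisfies (a) and (b′), so it has its own pivots, and they satisfy (6) with $\delta$ in place of $d$. By Lemma 10, the right-hand side of (6) is the same for both distances. For each configuration of $m-1$ points, the two pivots therefore have the same one-dimensional marginals. By the Cramér–Wold theorem, they have the same law.

By (4), $d$ and $\delta$ agree on all pairs $((u,s),(v,t))$ such that $u,v$ are independent in $V_{m-1}$. These pairs are dense, so $d=\delta$. This completes the proof of Theorem 7. ∎

Lemma 9 deserves a comment. The axiom (b) concerns only exact copies of a candidate. Together with additivity, it forces the distance to ignore every candidate that both agents regard as equivalent to one and the same lottery over the others.

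The second half of the proof also shows that the theorem holds for $m=4$ if (b) is replaced by (b′). With (b) alone, it does not.

**Proposition 11.** *For $m=3$ and $m=4$, there is a clone-proof angular distance on $V_m$ that is not a multiple of $\delta$.*

*Proof.* Let $p,q$ be independent and uniform on $[0,1]$. Let $\xi$ be a uniformly random permutation of $(p,1-p,-q,q-1)$, viewed as a form on $V_4$. The corresponding question splits the candidates into two pairs and compares a random lottery on one pair with a random lottery on the other. For nonconstant $u$, we have $\xi(u)\neq0$ almost surely. Hence

$$\kappa(u,v)=\pi\,\mathbb P[\xi(u)\xi(v)<0]$$

is a continuous pseudo-distance that satisfies (1) and is invariant under permutations.

Clone-proofness is clear when $X(u,v)$ has two or four points. For three points, it is enough to check that $\xi'=(\xi_1,\xi_2,\xi_3+\xi_4)$ is, up to a nonzero random scalar, a uniformly random permutation of $(\rho,1-\rho,-1)$ with $\rho$ uniform on $[0,1]$.

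With probability $1/3$, the coordinates $\xi_3,\xi_4$ have the same sign, and $\xi'=\pm(\rho,1-\rho,-1)$. Otherwise, $\xi_1,\xi_2$ have opposite signs and independent uniform absolute values. Dividing by the opposite of the one with larger absolute value gives $(-1,\rho,1-\rho)$ or $(\rho,-1,1-\rho)$, with equal probabilities. Here $\rho$ is the ratio of the smaller to the larger of two independent uniform variables, which is uniform. This proves the claim.

This description also gives $\kappa((0,0,1,1),(0,s,1,1))=\pi s/3$ for $0\le s\le1$. By Example 6, neither $\kappa+\delta$ nor its restriction to three candidates is a multiple of $\delta$. Both are clone-proof angular distances. ∎

On three candidates, $\kappa$ is proportional to the length along the edges of the cube, which is the counterexample given in [8] for $m=3$. That metric thus has a clone-proof additive extension to four candidates but, by Theorem 7, none to five.

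## 6 Applications: Disagreement, Approximate Clones and Normed Spaces

By the proof of Proposition 5, the distances among any three agents are, up to the factor $\pi$, probabilities of disagreement on one random question. In general, no single random question serves for all agents at once.

**Proposition 12.** *There is a random linear form $\xi$ on $V_m$, almost surely nonzero at each nonzero vector, such that $\delta(u,v)=\pi\,\mathbb P[\xi(u)\xi(v)<0]$ for all nonzero $u,v$, if and only if $m\le4$.*

*Proof.* For $m\le4$, we have $\dim V_m\le3$, and the proof of Proposition 5 provides $\xi$.

For $m\ge5$, consider the five agents $e_1,\dots,e_5$ who each care about a single candidate. By Example 6 and clone-proofness, their pairwise distances are $2\pi/3$. The expected number of disagreeing pairs would be $10\cdot\frac23>6$. But a question splits five agents into two groups, so at most six pairs disagree. ∎

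With Theorem 7, this shows that no distance of this Kemeny type is clone-proof for $m\ge5$, whatever the law of the question.

In practice, clones are rarely exact. The following bound does not depend on the dimension.

**Proposition 13.** *Let $u,v$ be unit vectors of a normed space, with $\varepsilon=\|u-v\|\le1$. Then*

$$\angle(u,v)\le\frac2\pi\int_{1-\varepsilon}^1\log\frac{1+t}{1-t}\,\frac{dt}t .$$

*Proof.* Put $a=1-\varepsilon$. For $0<t\le1$, we have $\|u+tv\|\ge1+at$ and $\|u-tv\|\le1-at$. The part $t\le1$ of the integral defining $\angle$ is therefore at least $\int_0^a\log\frac{1+t}{1-t}\frac{dt}t$. The substitution $t\mapsto1/t$ exchanges $u$ and $v$ and gives the same bound for the part $t\ge1$. We conclude with $\int_0^1\log\frac{1+t}{1-t}\frac{dt}t=\pi^2/4$. ∎

The bound is $O(\varepsilon\log\frac2\varepsilon)$. Hence, if every utility of two agents moves by at most a small fraction $\varepsilon$ of the agent's range, their distance $\delta$ changes by $O(\varepsilon\log\frac2\varepsilon)$, however many near-copies of the candidates there are.

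Our last application is to Minkowski geometry. Many angles have been proposed for normed spaces, among them the additive measures of Busemann [5], Brass [4] and Dekster [7]; see [3] for a survey. In a single plane, there is great freedom: any symmetric atomless measure of full support and mass $2\pi$ on the unit circle gives a normalized angular distance. The triangle inequality in dimension 3 removes this freedom.

**Theorem 14 (characterization of the logarithmic angle).** *Suppose that each real normed space $E$ of finite dimension at least 2 is endowed with a normalized angular distance $d_E$, and that linear isometric embeddings preserve these distances. Then $d_E=\angle$ for every $E$. Conversely, $\angle$ has these properties.*

*Proof.* The converse follows from Proposition 5 and the definition of $\angle$. For uniqueness, it is enough to treat a normed plane $F$.

Endow $E=F\oplus\mathbb Rz$ with the norm $\|x+tz\|=\|x\|+|t|$. Let $\xi$ be given by Proposition 3 for $d_E$, with $\xi(z)=1$. For a unit vector $x\in F$,

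$$\pi\,\mathbb P[\xi(x)<s]=d_E(x-sz,z).$$

This does not depend on $x$, because $(a,b)\mapsto ax+bz$ is an isometric embedding of $\ell_1^2$. So the law of $\xi(x)/\|x\|$ is the same for all nonzero $x\in F$.

Let $u,v\in F$ be independent. By both parts of Lemma 4, for almost every $t>0$,

$$\mathbb E\log\left|\frac{\xi(u+tv)}{\xi(u-tv)}\right|=\log\frac{\|u+tv\|}{\|u-tv\|}.$$

Lemma 4.1 now gives $d_F(u,v)=\pi\,\mathbb P[\xi(u)\xi(v)<0]=\angle(u,v)$. ∎

The passage from equal laws to a logarithmic formula, here and in Lemma 10, follows an idea from the theory of $n$-dimensional versions of random variables. Koldobsky [12] proved that if the linear marginals of a nonzero random vector all have the same law up to a norm, then that norm embeds in $L_0$.

## 7 Conclusion

We have shown that, from five candidates on, continuity, additivity along unanimity segments and independence of clones determine a distance on the utility space up to scale. This distance depends only on the polygon of utility pairs that two agents can reach. It is neither Riemannian nor a probability of disagreement.

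The round metric and $\delta$ come from the same formula, applied to the standard deviation and to the range. The first is appropriate when the list of candidates, with its multiplicities, is part of the data. The second is appropriate when that list is a matter of presentation or can be manipulated.

In [8], the round metric serves to define an Impartial Culture for expected utilities. We have not studied the volume associated with $\delta$, and it would be interesting to know which culture it defines.
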